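# Learning Shared Linear Representations without Task Diversity via Adaptive Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task linear regression is the basic model of representation learning: $T$ regression vectors in $\mathbb R^d$ share an unknown $r$-dimensional subspace, and each is observed through $m$ samples with noise level $\sigma$. A parameter count suggests an average squared error of order $\sigma^2r(d+T)/(mT)$. However, the efficient algorithms known to approach this rate need the tasks to be diverse and of comparable size. Their sample complexity grows with the condition number of the task matrix, or their error grows with the signal strength.

We show that these assumptions can be removed. We give a polynomial-time method, based on a learned preconditioner, that attains the above rate for *every* rank-$r$ collection of tasks, with no logarithmic factors. The error of each task is truncated at the noise level; some truncation is unavoidable, and the rate is minimax optimal. We also determine exactly how many samples per task are needed when the task distribution is arbitrary. For noiseless Gaussian data, $r+1$ samples from each of polynomially many tasks suffice to learn the representation to any precision in polynomial time. With $r$ samples per task, no finite number of tasks suffices for any algorithm.

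## 1 Introduction

A representation learned from many related tasks can make each task solvable from very few examples. In the standard linear model of this phenomenon, we observe

$$y_t=X_t\theta_t+\sigma\xi_t\in\mathbb R^m,\qquad t=1,\dots,T,\tag{1}$$

where $X_t\in\mathbb R^{m\times d}$ holds the features of task $t$, and $\theta_1,\dots,\theta_T$ lie in an unknown subspace $U_\star$ of dimension $r$. The regime of interest is $r\lesssim m\ll d$, in which no task can be solved alone. The same model is known in signal processing as low-rank column-wise sensing.

The matrix $\Theta=[\theta_1,\dots,\theta_T]$ has about $r(d+T)$ degrees of freedom. Rank-constrained least squares attains the corresponding in-sample risk, up to logarithms, whatever the spectrum of $\Theta$ [DHK+21]. That estimator is not known to be computable in polynomial time.

Efficient methods pay for the spectrum in one of two ways. Moment and spectral estimators [TJJ21, NSXY24] treat the signal itself as a source of noise, so strong directions mask weak ones even when $\sigma=0$. Alternating and gradient methods [TJNO21, CHMS21, NV23] avoid this, but they need tasks of comparable norm and a sample size polynomial in the condition number $\kappa$ of $\Theta$. Such *task diversity* assumptions fail as soon as one feature is weak or rarely used. Tripuraneni, Jin and Jordan [TJJ21] left the right dependence on conditioning open, and compared it with the gap between efficient and inefficient estimators in sparse regression. This leads to the question: *can a polynomial-time algorithm learn a shared representation at the optimal rate, from the fewest possible samples per task, when nothing is assumed about the tasks except their rank?*

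### 1.1 Preconditioning replaces diversity

We maintain a positive definite matrix $\Sigma$ and measure each task by $\theta_t^\top\Sigma^{-1}\theta_t$. Enlarging $\Sigma$ along the directions already found makes them small in this norm, which exposes the weaker directions behind them. Each task is normalized by its own current size, so that no task dominates the others. All iterations use the same data. We obtain the following guarantees, summarized in Table 1.

- *Minimax estimation.* For every $\Theta$ of rank $r$, the average squared error, truncated at $\sigma^2$, is $O(\sigma^2r(d+T)/(mT))$. This is optimal up to a constant. If $m\gtrsim r+\log T$, a repeated version of the method fails on only $\widetilde O(rd/m)$ tasks, which is optimal up to a logarithm.
- *Transfer.* The learned subspace generalizes to new tasks from any task distribution. Under a fourth-moment condition, satisfied by Gaussian tasks of any covariance, the truncation can be dropped.
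- *The threshold $r+1$.* Without noise, a fixed number of tasks gives arbitrary precision for every task distribution if and only if $m\ge r+1$. When $m\ge r+1$, this is possible in polynomial time.

| Method | Polynomial time | Dependence on the tasks |
|---|---|---|
| Rank-constrained least squares [DHK+21] | not known | none, for in-sample risk |
| Moments, spectral, trace norm [TJJ21, NSXY24, BKF22] | yes | error grows with the task norms |
| Alternating and gradient methods [TJNO21, CHMS21, NV23] | yes | comparable norms; $\mathrm{poly}(\kappa)$ factor in the sample size |
| This paper | yes | none in the sample size or the truncated error |

*Table 1: What existing guarantees require of $\Theta$ beyond its rank.*

### 1.2 Related work

Efficient estimators for (1) have steadily improved in their dependence on $d$ and $r$. Niu et al. [NSXY24] obtain optimal subspace rates for well-conditioned tasks at a bounded signal-to-noise ratio, and Ding, Du and Fang [DDF26] give a first-order method that uses $\widetilde O(dr)$ samples. To our knowledge, no earlier efficient guarantee is free of both the spectrum of $\Theta$ and the task norms.

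Three lines of work dispense with such assumptions in other models. Lifelong learners [BBV15] need no diversity, but may request enough samples to solve a new task from scratch. Aliakbarpour et al. [ABB+24] show that $r+2$ samples per task suffice to metalearn halfspaces, without an efficient algorithm. Kelner et al. [KLL+23] complete most rows and columns of an arbitrary low-rank matrix, and our allowance for exceptional tasks is in the same spirit.

Several of our techniques have precedents. Learning a matrix $\Sigma$ through the quantities $\theta_t^\top\Sigma^{-1}\theta_t$ goes back to Argyriou et al. [AEP08]. Tong, Ma and Chi [TMC21] remove $\kappa$ from the iteration complexity of low-rank estimation by preconditioning, although $\kappa$ remains in the sample complexity of their spectral initialization. We use their technique of measuring progress in the norm induced by the preconditioner, together with a partial Frobenius norm argument like theirs. Doubling a metric along selected directions is familiar from rescaled perceptrons [DV08], and our rank control is a multiplicative form of the shrinkage in Frequent Directions [Lib13]. The loss in Section 2.4 is Tyler's objective [Tyl87] for partially observed vectors [FJ10]. Its use for subspace recovery from fully observed vectors appears in [Zha16].

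### 1.3 Paper organization and notation

Section 2 presents the algorithms and their guarantees. Section 3 derives the two main upper bounds from a sequence of lemmas, and Section 4 concludes. The appendices contain all remaining proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the orthogonal projector onto $V$, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. The partial Frobenius norm is $\|Z\|_{F,r}=\max_{\dim W=r}\|P_WZ\|_F$. Let $a\wedge b=\min\{a,b\}$. For symmetric $\Sigma$, the matrix $\Sigma\vee\lambda$ is obtained by raising all eigenvalues below $\lambda$ to $\lambda$. The symbols $C$, $c$ and $\lesssim$ hide constants that depend only on the sub-Gaussian norm below. Running times count real arithmetic operations and eigendecompositions.

## 2 Adaptive Preconditioning for Representation Learning

### 2.1 Assumptions and error metric

Let $\bar X_t=[X_t,\xi_t]\in\mathbb R^{m\times(d+1)}$. We assume that the rows of these matrices are independent, isotropic and sub-Gaussian with bounded norm, and independent of the task vectors. Standard Gaussian features and noise are the main example, which we call the Gaussian model.

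If a direction is used by only one task and $m<d$, then that task cannot be learned and its error is unbounded. We therefore fix a tolerance $\tau>0$ with $\tau\ge\sigma$, and use the truncated loss

$$\mathcal L_\tau=\frac1T\sum_{t=1}^T\Big(\|\hat\theta_t-\theta_t\|^2\wedge\tau^2\Big).$$

One takes $\tau=\sigma$ in the presence of noise, and $\tau$ as small as desired when $\sigma=0$.

### 2.2 Minimax estimation

**Algorithm.** Each iteration fits every task in the current subspace and corrects the fit by a gradient step. It then doubles the preconditioner along the $r$ leading directions of the normalized results. Finally, it shrinks the preconditioner just enough to keep $\operatorname{rank}(\Sigma-I)\le4r$. We assume $d>4r$; otherwise one sets $\lambda^{(k)}=1$ below, and the analysis only simplifies.

> **Algorithm 1** (inputs $r$, $\tau$, $N$). Set $\Sigma_0=I$. For $k=0,\dots,N-1$:
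>
> 1. Let $U_k=\operatorname{range}(\Sigma_k-I)$. For each task, choose $\hat\theta_t\in\arg\min_{\theta\in U_k}\|y_t-X_t\theta\|$ and set $s_t=y_t-X_t\hat\theta_t$. Compute
> $$\hat q_t=\tau^2+\hat\theta_t^\top\Sigma_k^{-1}\hat\theta_t+\frac{\|s_t\|^2}{m},\qquad z_t=\frac{\Sigma_k^{-1/2}\big(\hat\theta_t+X_t^\top s_t/m\big)}{\sqrt{\hat q_t}}.$$
> 2. Let $\Pi_k$ project onto the top $r$ left singular vectors of $Z=[z_1,\dots,z_T]$, and let $g_k=\|Z\|_{F,r}^2/T$.
> 3. Update
> $$\Sigma_k'=\Sigma_k^{1/2}(I+\Pi_k)\Sigma_k^{1/2},\qquad\lambda^{(k)}=\lambda_{4r+1}(\Sigma_k'),\qquad\Sigma_{k+1}=(\Sigma_k'/\lambda^{(k)})\vee1.\tag{2}$$
>
> Return $\hat U=U_k$ and the estimates $\hat\theta_t$ from an iteration with the smallest $g_k$.

**Theoretical guarantees.** Let $R=\max_t\|\theta_t\|$. Throughout, we run Algorithm 1 with any positive integer

$$N\ge\frac mr\log\Big(1+\frac{R^2}{\tau^2}\Big).\tag{3}$$

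**Theorem 1.** *With probability at least $1-2e^{-d}$, simultaneously for all $\Theta$ of rank at most $r$ and all tolerances $\tau\ge\sigma$, Algorithm 1 returns a subspace of dimension at most $4r$ and estimates satisfying*

$$\mathcal L_\tau\le C\tau^2\,\frac{r(d+T)}{mT}.$$

The tasks affect only the number of iterations, and only through $\log(R/\tau)$. In particular, when $\sigma=0$, a single sample with $m\gtrsim r$ and $mT\gtrsim rd$ recovers 99% of the tasks to any desired precision.

The number of failures can be reduced by repetition. Run Algorithm 1, retire every task with $\|s_t\|^2/m\le3\tau^2$ together with its estimate, and run the algorithm again on the remaining tasks. Stop when at most $C_1rd/m$ tasks remain, where $C_1$ is a large constant.

**Theorem 2.** *Suppose that $m\ge C_1(r+\log T)$, and let $J=\lceil\log_2(2+mT/(rd))\rceil$. With probability at least $1-2e^{-d}$, the repeated procedure stops within $J$ rounds, and there is a set $\mathcal E$ of tasks such that*

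$$|\mathcal E|\le C\,\frac{Jrd}{m},\qquad\sum_{t\notin\mathcal E}\|\hat\theta_t-\theta_t\|^2\le C\tau^2\,\frac{r(Jd+T)}{m}.$$

The following bounds hold for all estimators, efficient or not. They show that Theorem 1 is minimax optimal, and that for $m<d$ the bound on $|\mathcal E|$ is optimal up to the factor $J$.

**Proposition 1.** *Consider the Gaussian model with $r\le d\wedge T$. For every estimator and every $\tau>0$,*

$$\sup_\Theta\mathbb E\,\mathcal L_\sigma\ge c\sigma^2\Big(1\wedge\frac{r(d+T)}{mT}\Big),\qquad\sup_\Theta\mathbb E\,\#\{t:\|\hat\theta_t-\theta_t\|>\tau\}\ge T\wedge r\Big\lfloor\frac{d-1}m\Big\rfloor,$$

*where the suprema are over matrices of rank at most $r$.*

### 2.3 Transfer to new tasks

Suppose now that the $\theta_t$ are drawn independently from a distribution $\mu$ on $U_\star$. A new task $\theta\sim\mu$ that is fitted within $\hat U$ has approximation error $\operatorname{dist}^2(\theta,\hat U)$.

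**Theorem 3.** *Let $T\ge2$, and set $\varepsilon_0=C\big(\frac{r(d+T)}{mT}+\frac{r\log T}{T}\big)$. For every $\mu$, with probability at least $1-2e^{-d}-1/T$, the output of Algorithm 1 satisfies*

$$\mathbb E_{\theta\sim\mu}\big[\operatorname{dist}^2(\theta,\hat U)\wedge\tau^2\big]\le\varepsilon_0\tau^2.$$

*If in addition $\mathbb E\langle\theta,v\rangle^4\le\chi\,(\mathbb E\langle\theta,v\rangle^2)^2<\infty$ for all $v$, and $\varepsilon_0<1/(4\chi)$, then*

$$\mathbb E_{\theta\sim\mu}\operatorname{dist}^2(\theta,\hat U)\le8\chi\varepsilon_0\tau^2.$$

The moment condition is invariant under linear maps, so it places no restriction on the spectrum. Centered Gaussian tasks satisfy it with $\chi=3$. For such tasks, $m\gtrsim r$ and $T\gtrsim rd/m+r\log(2r)$ suffice at every condition number and every noise level.

### 2.4 Learning from $r+1$ samples per task

Consider the Gaussian model with $\sigma=0$, and let $\mu$ be any distribution on $U_\star\setminus\{0\}$. Take $m=r+1<d$; any further samples can be discarded. Given $\varepsilon,\zeta\in(0,1)$, we seek a subspace that contains all but an $\varepsilon$ fraction of the tasks to relative precision $\zeta$.

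**Algorithm.** A single task now says too little for Step 1 of Algorithm 1 to be accurate. We instead descend on a scale-invariant likelihood. For $\Sigma\succ0$ and data $(X,y)$, let $K=X\Sigma X^\top$ and

$$\ell(\Sigma;X,y)=m\log\frac{y^\top K^{-1}y}{\|y\|^2}+\log\det K.$$

With the preconditioner $\widetilde\Sigma=\Sigma\vee\lambda_m(\Sigma)$, the scaled negative gradient of $\ell$ is

$$G=mhh^\top-H,\qquad H=\widetilde\Sigma^{1/2}X^\top K^{-1}X\widetilde\Sigma^{1/2},\qquad h=\frac{\widetilde\Sigma^{1/2}X^\top K^{-1}y}{\sqrt{y^\top K^{-1}y}}.\tag{4}$$

For a large constant $C_2$, set

$$\nu=\frac{\varepsilon}{d^2},\quad\gamma=\Big(\frac{\nu}{40d^3}\Big)^3,\quad\eta=\frac{\nu\gamma^2}{60m^2},\quad\Lambda=\frac{C_2m^4}{\gamma\nu},\quad L=\Lambda+C_2d^4+2m\log\frac1\zeta.$$

Let $\omega(u)$ be $(u+L)/\Lambda$ clipped to $[0,1]$. This weight switches off tasks that are already explained.

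> **Algorithm 2.** Start from $\Sigma=I$ and repeat:
>
> 1. Form $\widehat M=\frac1T\sum_t\omega(\ell(\Sigma;X_t,y_t))\,G(\Sigma;X_t,y_t)$.
> 2. If $\lambda_1(\widehat M)<0.9\nu$, return the span $\hat U$ of the top $r$ eigenvectors of $\Sigma$.
> 3. Otherwise, let $v$ be a top unit eigenvector of $\widehat M$ and replace $\Sigma$ by
> $$\Sigma^+=\Sigma+\eta\,\widetilde\Sigma^{1/2}vv^\top\widetilde\Sigma^{1/2}+2\eta\gamma\lambda_m(\Sigma)I.\tag{5}$$

**Theoretical guarantees.** The number of tasks in the next theorem depends on neither $\mu$ nor $\zeta$.

**Theorem 4.** *Let $m=r+1$ and $T\ge(d/\varepsilon)^C$. For every $\mu$, the following holds with probability at least $1-e^{-d}$, simultaneously for all $\zeta\in(0,1)$. Algorithm 2 stops within $(d/\varepsilon)^C\log(2/\zeta)$ iterations and returns an $r$-dimensional subspace with*

$$\mu\{\theta:\operatorname{dist}(\theta,\hat U)>\zeta\|\theta\|\}\le\varepsilon.$$

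With one sample fewer, this is impossible even for a representation of dimension $d-1$.

**Theorem 5.** *Let $m\le r<d$. For every $T$ there is $\zeta>0$ with the following property. For every estimator that returns a subspace $\hat U\ne\mathbb R^d$, some distribution $\mu$ on an $r$-dimensional subspace satisfies*

$$\mathbb E\,\mu\{\theta:\operatorname{dist}(\theta,\hat U)>\zeta\|\theta\|\}\ge0.98.$$

## 3 Proof Sketch

### 3.1 A warm-up analysis: known task vectors

For $\Sigma\succeq I$, define

$$q_t=\tau^2+\theta_t^\top\Sigma^{-1}\theta_t,\qquad\phi_t=\frac{\Sigma^{-1/2}\theta_t}{\sqrt{q_t}},\qquad B(\Sigma)=\frac1T\sum_t\|\phi_t\|^2,\qquad\Psi(\Sigma)=\frac1T\sum_t\log\frac{q_t}{\tau^2}.$$

Since $\|\phi_t\|^2=1-\tau^2/q_t$, the quantity $B$ is a smoothed fraction of unexplained tasks. The function $\Psi\ge0$ is our potential.

The vectors $\phi_t$ span at most $r$ dimensions. If they were known, we could take $\Pi_k$ to project onto their span, and the doubling in (2) would halve every $\theta_t^\top\Sigma^{-1}\theta_t$. The shrinkage may undo this gain, but not often: doubling enlarges $r$ directions, while shrinkage contracts $4r$. The following lemma makes this precise and allows an imperfect projector.

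**Lemma 1.** *Run (2) from $\Sigma_0=I$ with arbitrary rank-$r$ orthogonal projectors $\Pi_k$. Then $\Sigma_k\succeq I$ and $\operatorname{rank}(\Sigma_k-I)\le4r$ for all $k$. If $\frac1T\sum_t\|(I-\Pi_k)\phi_t\|^2\le\beta$ at every iteration, then*

$$\min_{k<N}B(\Sigma_k)\le8\Psi(I)/N+8\beta.$$

### 3.2 Proof outline for minimax estimation

When $m<d$, the measurements (1) do not have the restricted isometry property: a rank-one matrix can hide in the kernel of a single $X_t$. We use an averaged version. For a subspace $V\subset\mathbb R^d$, define the distortion of task $t$ as

$$\delta_t(V)=\max_{v\in V\times\mathbb R,\ \|v\|=1}\Big|\frac{\|\bar X_tv\|}{\sqrt m}-1\Big|.$$

**Lemma 2.** *With probability at least $1-2e^{-d}$, for every nonempty set $S$ of tasks and every $V$ of dimension at most $6r$,*

$$\sum_{t\in S}\delta_t(V)^2\le C\,A(|S|),\qquad\text{where}\quad A(n)=\frac{r(d+n)+n\log(eT/n)}{m}.$$

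The rest of the argument is deterministic, which is why the data can be reused. Tasks with small distortion supply accurate vectors $z_t$. The other tasks may be badly overfitted, but the normalization by $\hat q_t$ limits their influence.

**Lemma 3.** *Suppose that $\frac1T\sum_t\delta_t(V)^2\le\alpha$ whenever $\dim V\le6r$. Then every iteration of Algorithm 1 satisfies*

$$\frac1T\sum_t\|(I-\Pi_k)\phi_t\|^2\lesssim\alpha,\qquad g_k\lesssim B(\Sigma_k)+\alpha,\qquad B(\Sigma_k)\lesssim g_k+\alpha.$$

*Moreover, its estimates satisfy $\mathcal L_\tau\lesssim\tau^2(B(\Sigma_k)+\alpha)$.*

By Lemma 2 we may take $\alpha=CA(T)/T\ge r/m$, so (3) gives $\Psi(I)/N\le\alpha$. Lemmas 1 and 3 provide an iteration with $B\lesssim\alpha$, and hence with $g_k\lesssim\alpha$. The returned iteration minimizes $g_k$, so it also has $B\lesssim\alpha$, and therefore $\mathcal L_\tau\lesssim\tau^2\alpha$. This proves Theorem 1. The three lemmas, along with Theorems 2 and 3, are proved in Appendix B.

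### 3.3 Proof outline for $r+1$ samples per task

We work in the class $\mathcal S=\{\Sigma\succ0:\Sigma\succeq\gamma\lambda_m(\Sigma)I\}$. Define

$$\bar\ell_\theta(\Sigma)=\mathbb E_X\,\ell(\Sigma;X,X\theta),\qquad\bar G_\theta=\mathbb E_X\,G(\Sigma;X,X\theta),\qquad M=\mathbb E_{\theta\sim\mu}\big[\omega(\bar\ell_\theta)\bar G_\theta\big].$$

The key fact is that a single direction decreases the expected loss of all tasks at once, at rate $m-r$. This is the source of the threshold.

**Lemma 4.** *For every $\Sigma\in\mathcal S$ there is $D\succeq0$ with $\operatorname{tr}D\le rd$ such that $\langle D,\bar G_\theta\rangle\ge m-r$ for all $\theta\in U_\star\setminus\{0\}$. Consequently, $\lambda_1(M)\ge\mathbb E_\mu\,\omega(\bar\ell_\theta)/d^2$.*

Next, the loss has bounded fluctuations, and a very negative loss certifies that a task is explained.

**Lemma 5.** *Let $\Sigma\in\mathcal S$ and $\theta\ne0$, and let $U$ be the span of the top $r$ eigenvectors of $\Sigma$. Then*

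$$\mathbb E_X|\ell-\bar\ell_\theta|\le Cm^3,\qquad\bar\ell_\theta(\Sigma)\ge m\log\frac{\operatorname{dist}^2(\theta,U)}{\|\theta\|^2}-Cd^4,\qquad\bar\ell_\theta(I)\le3d^2.$$

Let $\psi(u)=\int_{-\infty}^u\omega$, and take $F(\Sigma)=\mathbb E_\mu\,\psi(\bar\ell_\theta(\Sigma))\ge0$ as the potential.

**Lemma 6.** *For $\Sigma\in\mathcal S$ and any unit vector $v$, the update (5) satisfies $\Sigma^+\in\mathcal S$ and*

$$F(\Sigma^+)\le F(\Sigma)-\eta\,v^\top Mv+0.2\eta\nu.$$

**Lemma 7.** *If $T\ge(d/\varepsilon)^C$, then with probability at least $1-e^{-d}$, we have $\|\widehat M-M\|\le0.1\nu$ for all $\Sigma\in\mathcal S$ and all $\zeta$.*

On this event, every update has $v^\top Mv\ge0.8\nu$, and so lowers $F$ by at least $0.6\eta\nu$. Since $F(I)\le L+3d^2$, the algorithm stops within the stated number of iterations. At termination $\lambda_1(M)<\nu$, so Lemma 4 gives $\mathbb E_\mu\,\omega(\bar\ell_\theta)<\varepsilon$. By Lemma 5 and the choice of $L$, every $\theta$ with $\operatorname{dist}(\theta,\hat U)>\zeta\|\theta\|$ has $\omega(\bar\ell_\theta)=1$. This proves Theorem 4. Lemmas 4–7 are proved in Appendix C, and the lower bounds in Appendix D.

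## 4 Conclusions

Task diversity is not needed to learn a shared linear representation efficiently. A learned preconditioner attains the minimax truncated risk over all rank-$r$ task matrices, and $r+1$ samples per task is the exact threshold for noiseless learning under arbitrary task distributions. Several questions remain.

- *Proper learning.* Algorithm 1 returns up to $4r$ dimensions. We do not know whether dimension exactly $r$ is possible at the same rate, and we have not addressed sharp spectral-norm bounds for the subspace.
- *Rates at the threshold.* The polynomial in Theorem 4 is large and has not been optimized. A parameter count suggests that about $rd$ tasks could suffice for constant $\varepsilon$.
- *Other observation models.* It is open whether the same threshold holds for efficient learning with non-Gaussian features, and what the analogous results are for classification.

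## A Technical Lemmas

We use the following published results.

**Fact 1** ([LMPV17]; [Ver18, Section 9.1]). If $\bar X$ has $m$ independent isotropic sub-Gaussian rows, then $f(v)=\|\bar Xv\|-\sqrt m\|v\|$ satisfies $\|f(v)-f(v')\|_{\psi_2}\le C\|v-v'\|$.

**Fact 2** (Talagrand's comparison inequality; [Ver18, Section 8.6]). Let $\mathcal M$ be a subset of a Euclidean unit ball that contains $0$ and has Gaussian width $w$. If $Y(0)=0$ and $\|Y(a)-Y(a')\|_{\psi_2}\le\|a-a'\|$ on $\mathcal M$, then $\sup_{\mathcal M}|Y|\le C(w+u)$ with probability at least $1-2e^{-u^2}$.

**Fact 3** ([BBL05, Sections 3 and 5]). Let $\widehat P$ be the empirical measure of $T\ge2$ independent draws from $P$, and consider a class of events $E$ of VC dimension at most $p$, where $p\ge1$. Each of the following holds uniformly over the class with probability at least $1-e^{-u}$:

$$|P(E)-\widehat P(E)|\le C\sqrt{(p+u)/T},\qquad P(E)\le2\widehat P(E)+C(p\log T+u)/T.$$

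**Fact 4** ([GJ95]). Suppose a class of sets has $p$ real parameters, and membership is given by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $n$. Then its VC dimension is at most $2p\log_2(8ens)$.

**Fact 5** ([CW01]). A nonzero polynomial $Q$ of degree at most $n$ in standard Gaussian variables satisfies $\mathbb P(|Q|\le u\,\mathbb E|Q|)\le Cnu^{1/n}$.

Integrating Fact 5 for the lower tail and Markov's inequality for the upper tail gives

$$\mathbb E\big|\log|Q|-\mathbb E\log|Q|\big|\le Cn^2.\tag{6}$$

## B Proof for Minimax Estimation and Transfer

### B.1 Proof of Lemma 1

The bounds $\Sigma_k\succeq I$ and $\operatorname{rank}(\Sigma_k-I)\le4r$ are immediate from (2). Since $I\preceq\Sigma_k'\preceq2\Sigma_k$ and $\lambda_{4r+1}(\Sigma_k)=1$, we have $1\le\lambda^{(k)}\le2$.

We first bound the total shrinkage. All eigenvalues of $\Sigma_k'$ are at least one, so

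$$\log\det\Sigma_{k+1}=\sum_{i\le4r}\log\frac{\lambda_i(\Sigma_k')}{\lambda^{(k)}}\le\log\det\Sigma_k+r\log2-4r\log\lambda^{(k)}.$$

As $\log\det\Sigma_N\ge0=\log\det\Sigma_0$, we get $\sum_k\log\lambda^{(k)}\le(N/4)\log2$. Hence $\lambda^{(k)}\le\sqrt2$ in at least half of the iterations.

Next, fix $k$, and write $b_t=\|\phi_t\|^2$ and $l_t=\|(I-\Pi_k)\phi_t\|^2$. Since

$$\Sigma_{k+1}^{-1}\preceq\lambda^{(k)}\Sigma_k^{-1/2}(I-\Pi_k/2)\Sigma_k^{-1/2},$$

the next value $q_t^+$ of $q_t$ obeys

$$\frac{q_t^+}{q_t}\le1-b_t+\frac{\lambda^{(k)}}2(b_t+l_t)\le1-\Big(1-\frac{\lambda^{(k)}}2\Big)b_t+l_t.$$

Taking logarithms and averaging gives

$$\Psi(\Sigma_{k+1})\le\Psi(\Sigma_k)-(1-\lambda^{(k)}/2)B(\Sigma_k)+\beta.$$

The factor $1-\lambda^{(k)}/2$ is always nonnegative, and it is at least $1/4$ in half of the iterations. Summing yields $0\le\Psi(I)-(N/8)\min_kB(\Sigma_k)+N\beta$. ∎

### B.2 Proof of Lemma 2

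Fix $S$ with $|S|=n$, and let $f_t(v)=\|\bar X_tv\|-\sqrt m\|v\|$. Let $\mathcal M$ be the set of matrices $Q=[Q_t]_{t\in S}\in\mathbb R^{(d+1)\times n}$ with rank at most $6r+1$ and $\|Q\|_F\le1$. Its Gaussian width is at most $\sqrt{6r+1}\,(\sqrt{d+1}+\sqrt n)$.

By Fact 1 and independence across tasks, the process

$$Y(Q)=\sum_{t\in S}\big(f_t(Q_t)-\mathbb Ef_t(Q_t)\big)$$

satisfies $\|Y(Q)-Y(Q')\|_{\psi_2}\lesssim\|Q-Q'\|_F$. Fact 1 also gives $\sum_t|\mathbb Ef_t(Q_t)|\lesssim\sum_t\|Q_t\|\le\sqrt n$. Applying Fact 2 with $u^2=d+2n\log(eT/n)$, we obtain

$$\sup_{Q\in\mathcal M}\Big|\sum_{t\in S}f_t(Q_t)\Big|\lesssim\sqrt{mA(n)}.\tag{7}$$

There are at most $(eT/n)^n$ sets of size $n$. Thus (7) holds for all $S$ except with probability $2e^{-d}\sum_{n\ge1}e^{-n}\le2e^{-d}$.

Now fix $V$, and choose unit vectors $v_t\in V\times\mathbb R$ with $|f_t(v_t)|=\sqrt m\,\delta_t(V)$. Let $S_+$ consist of the $t\in S$ with $f_t(v_t)>0$. Set

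$$Q_t=\frac{\delta_t(V)\,v_t}{\big(\sum_{j\in S_+}\delta_j(V)^2\big)^{1/2}}\quad\text{for }t\in S_+,$$

and $Q_t=0$ otherwise. Then $Q\in\mathcal M$. Since $f_t$ is positively homogeneous, (7) gives $\sum_{S_+}\delta_t(V)^2\lesssim A(n)$. The same argument applies to the tasks with $f_t(v_t)<0$. ∎

### B.3 Proof of Lemma 3

Drop the index $k$. Let $W=\operatorname{range}(\Pi)$, $V=U+U_\star+W$ and $\delta_t=\delta_t(V)$, noting that $\dim V\le6r$. Since $V\supset U=\operatorname{range}(\Sigma-I)$, the projector $P_V$ commutes with $\Sigma$. In particular, $W_\star=\Sigma^{-1/2}U_\star$ lies in $V$. Call task $t$ *good* if $\delta_t\le0.01$, and *bad* otherwise. At most $10^4\alpha T$ tasks are bad.

**Step 1: good tasks.** Omit the index $t$. Put $e=\theta-\hat\theta$, $\bar e=(e,\sigma)$ and $\rho=\operatorname{dist}(\theta,U)$, so that $s=\bar X\bar e$. On $V\times\mathbb R$, the bilinear form $\bar X^\top\bar X/m-I$ has norm at most $2\delta+\delta^2\le3\delta$. Hence

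$$\|P_VX^\top s/m-e\|\le3\delta\|\bar e\|.\tag{8}$$

The normal equations give $P_UX^\top s=0$, so $\|P_Ue\|\le3\delta\|\bar e\|$. We also have

$$\|\bar e\|^2=\rho^2+\sigma^2+\|P_Ue\|^2,\qquad q=\tau^2+\|\Sigma^{-1/2}P_U\theta\|^2+\rho^2.$$

Therefore

$$\|\bar e\|^2\le2(\rho^2+\sigma^2)\le2q,\qquad\|e\|^2\le2\rho^2+18\delta^2\tau^2.\tag{9}$$

To compare $\hat q$ with $q$, consider the vectors

$$a=\big(\tau,\ \|\Sigma^{-1/2}P_U\theta\|,\ \sqrt{\rho^2+\sigma^2}\big),\qquad\hat a=\big(\tau,\ \|\Sigma^{-1/2}\hat\theta\|,\ \|s\|/\sqrt m\big).$$

Their squared norms are $q+\sigma^2\in[q,2q]$ and $\hat q$. Since $\hat\theta=P_U\theta-P_Ue$,

$$\|a-\hat a\|\le2\|P_Ue\|+\delta\|\bar e\|\le7\delta\|\bar e\|\le0.1\sqrt q.$$

Thus $q/2\le\hat q\le3q$. Define $\hat\phi=\Sigma^{-1/2}\theta/\sqrt{\hat q}$. By (8) and (9),

$$\|P_Vz-\hat\phi\|=\frac{\|\Sigma^{-1/2}(P_VX^\top s/m-e)\|}{\sqrt{\hat q}}\le6\delta.$$

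**Step 2: bad tasks.** For these tasks set $\hat\phi=0$. We have $\|P_VX^\top s\|/m\le(1+\delta)\|s\|/\sqrt m$. The definition of $\hat q$ then gives $\|P_Vz\|\le2+\delta\le201\delta$.

**Step 3: the projector.** Let $\widehat\Phi=[\hat\phi_1,\dots,\hat\phi_T]$ and $E=P_VZ-\widehat\Phi$. Steps 1 and 2 give $\|E\|_F^2\lesssim\alpha T$. The columns of $\widehat\Phi$ lie in $W_\star$. Both $W$ and $W_\star$ lie in $V$, and $\|P_WZ\|_F\ge\|P_{W_\star}Z\|_F$ by the choice of $W$. By Pythagoras,

$$\|(I-\Pi)P_VZ\|_F\le\|(I-P_{W_\star})P_VZ\|_F\le\|E\|_F.$$

Hence $\|(I-\Pi)\widehat\Phi\|_F\le2\|E\|_F$. For good tasks, $\phi_t=(\hat q_t/q_t)^{1/2}\hat\phi_t$. For bad tasks, $\|\phi_t\|\le1$. It follows that

$$\sum_t\|(I-\Pi)\phi_t\|^2\le12\|E\|_F^2+10^4\alpha T\lesssim\alpha T.$$

**Step 4: the selection statistic.** We have

$$\|\widehat\Phi\|_F-\|E\|_F\le\|P_{W_\star}Z\|_F\le\|P_WZ\|_F=\sqrt{Tg}\le\|\widehat\Phi\|_F+\|E\|_F.$$

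Also, $(B-10^4\alpha)/3\le\|\widehat\Phi\|_F^2/T\le2B$. Together these give both comparisons between $g$ and $B$.

**Step 5: the loss.** Since $\rho^2\le\theta^\top\Sigma^{-1}\theta$, we have $\rho^2\wedge\tau^2\le2\tau^2\|\phi\|^2$. Use (9) for good tasks and the truncation for bad ones. In both cases,

$$\|e_t\|^2\wedge\tau^2\le4\tau^2\|\phi_t\|^2+10^4\tau^2\delta_t^2.$$

Averaging over $t$ completes the proof. ∎

### B.4 Proof of Theorem 2

Work on the event of Lemma 2. Let $S_j$ be the set of tasks that enter round $j\ge0$, and let $n_j=|S_j|$. Lemma 2 is uniform over subsets, so the proof of Theorem 1 applies to $S_j$ with $\alpha=CA(n_j)/n_j$. It gives

$$\sum_{t\in S_j}\big(\|e_t\|^2\wedge\tau^2\big)\lesssim\tau^2A(n_j).\tag{10}$$

Define good and bad tasks with respect to the iteration returned in this round.

A good task with $\|e_t\|\le\tau$ has $\|s_t\|^2/m\le2(1.01)^2\tau^2$, so it is retired. Hence $n_{j+1}\lesssim A(n_j)$. The assumption on $m$ gives

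$$A(n)\le rd/m+2n/C_1.\tag{11}$$

For large $C_1$, it follows that $n_{j+1}\le n_j/2$ whenever $n_j>C_1rd/m$. Thus $n_j\le2^{-j}T$, and there are at most $J$ rounds.

If a round has $n\ge1$ bad tasks, Lemma 2 applied to those tasks gives $10^{-4}n\lesssim A(n)$. By (11), this forces $n\lesssim rd/m$. Let $\mathcal E$ consist of the bad tasks of all rounds together with the tasks that are never retired. Then $|\mathcal E|\lesssim Jrd/m$.

A retired good task has $\|e_t\|^2\le3\tau^2/0.99^2\le4\tau^2$. Since $A$ is increasing on $(0,T]$, (10) yields

$$\sum_{t\notin\mathcal E}\|e_t\|^2\lesssim\tau^2\sum_{j<J}A(2^{-j}T)\lesssim\tau^2\,\frac{r(Jd+T)}m.\qquad∎$$

### B.5 Proof of Theorem 3

By Fact 4, the sets $\{\theta\in U_\star:|\langle\theta,v\rangle|>u\}$ form a class of VC dimension $O(r)$. Apply the second part of Fact 3 and integrate over $u^2\in[0,\tau^2]$. With probability at least $1-1/T$, for all $v$,

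$$\mathbb E_\mu\big[\langle\theta,v\rangle^2\wedge\tau^2\big]\le\frac2T\sum_t\big(\langle\theta_t,v\rangle^2\wedge\tau^2\big)+C\tau^2\frac{r\log T}T.$$

Average this inequality over $v\sim\mathcal N(0,I-P_{\hat U})$. For each $\theta$, the quantity $\mathbb E_v[\langle\theta,v\rangle^2\wedge\tau^2]$ lies between $0.3$ and $1$ times $\operatorname{dist}^2(\theta,\hat U)\wedge\tau^2$. Since $\operatorname{dist}(\theta_t,\hat U)\le\|\hat\theta_t-\theta_t\|$, Theorem 1 gives the first claim.

For the second claim, let $Y=\operatorname{dist}^2(\theta,\hat U)$. It is a sum of squared linear forms, so Minkowski's inequality gives $\mathbb EY^2\le\chi(\mathbb EY)^2$. By the Paley–Zygmund inequality, $\mathbb P(Y\ge\mathbb EY/2)\ge1/(4\chi)$. Therefore

$$(\mathbb EY/2)\wedge\tau^2\le4\chi\varepsilon_0\tau^2<\tau^2,$$

which implies $\mathbb EY\le8\chi\varepsilon_0\tau^2$. ∎

## C Proof for $r+1$ Samples per Task

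Fix $\Sigma\in\mathcal S$, and write $\lambda=\lambda_m(\Sigma)$ and $\varphi=\widetilde\Sigma^{-1/2}\theta$. Let $P$ be the projector onto the row space of $X\widetilde\Sigma^{1/2}$. Since $\gamma\widetilde\Sigma\preceq\Sigma\preceq\widetilde\Sigma$ and $y=X\theta$, the quantities in (4) satisfy

$$P\preceq H\preceq I/\gamma,\qquad y^\top K^{-1}y=\varphi^\top H\varphi,\qquad h=\frac{H\varphi}{\sqrt{\varphi^\top H\varphi}}.\tag{12}$$

In particular, $hh^\top\preceq H$ and $\|G\|\le m/\gamma$. Let $X_\circ$ be the product of $X$ with the top $m$ eigenvectors of $\Sigma$. It is an $m\times m$ standard Gaussian matrix, and $K\succeq\lambda X_\circ X_\circ^\top$.

**Claim 1.** $\mathbb EP\succeq I/d$.

*Proof.* Work in an eigenbasis of $\widetilde\Sigma$, whose eigenvalues are $a_1\ge\dots\ge a_m=\dots=a_d$. Let $x_i$ be the columns of $X$ in this basis. Sign symmetry makes $\mathbb EP$ diagonal. Moreover,

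$$P_{ii}=\frac{p_i}{1+p_i},\qquad p_i=a_i\,x_i^\top\Big(\sum_{j\ne i}a_jx_jx_j^\top\Big)^{-1}x_i.$$

This expression increases in $a_i$ and decreases in every other $a_j$. Swapping $a_i$ and $a_d$ therefore shows that $\mathbb EP_{ii}\ge\mathbb EP_{dd}$, with equality for $i\ge m$. Finally, $\operatorname{tr}P=m$ and $P_{ii}\le1$ give $\sum_{i\ge m}P_{ii}\ge1$. Hence $\mathbb EP_{dd}\ge1/d$. ∎

### C.1 Proof of Lemma 4

The matrix $\mathbb EH$ does not depend on $\theta$, and $\mathbb EH\succeq I/d$ by Claim 1. Choose a basis $Q\in\mathbb R^{d\times r}$ of $\widetilde\Sigma^{-1/2}U_\star$ with $Q^\top(\mathbb EH)Q=I_r$, and set $D=QQ^\top$. Then $\operatorname{tr}D\le rd$ and $\mathbb E\langle D,H\rangle=r$.

Rescaling $\theta$ leaves $G$ unchanged, so we may write $\varphi=Qw$ with $\|w\|=1$. By (12) and the Cauchy–Schwarz inequality,

$$h^\top Dh=\frac{\|Q^\top HQw\|^2}{w^\top Q^\top HQw}\ge w^\top Q^\top HQw.$$

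The right side has mean one, so $\langle D,\bar G_\theta\rangle\ge m-r$. The last assertion follows from $\lambda_1(M)\ge\langle D,M\rangle/\operatorname{tr}D$. ∎

### C.2 Proof of Lemma 5

With $y=X\theta$, the quantities $y^\top\operatorname{adj}(K)y$, $\det K$ and $\|y\|^2$ are nonzero polynomials in $X$ of degree at most $2m$. The loss $\ell$ is a linear combination of their logarithms, with coefficients of size at most $m$. Thus (6) gives the first bound. It also shows that $Y=\log(y^\top K^{-1}y)$ satisfies $\mathbb E|Y-\mathbb EY|\le Cm^2$.

The variable $\varphi^\top P\varphi$ lies in $[0,\|\varphi\|^2]$ and has mean at least $\|\varphi\|^2/d$. It is therefore at least $\|\varphi\|^2/(2d)$ with probability at least $1/(2d)$. By (12) and Markov's inequality,

$$\mathbb EY\ge\log\frac{\|\varphi\|^2}{2d}-2Cdm^2.$$

Since $\widetilde\Sigma=\lambda I$ on $U^\perp$, we have $\lambda\|\varphi\|^2\ge\operatorname{dist}^2(\theta,U)$. Now write

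$$\ell=m(Y+\log\lambda)-m\log\|y\|^2+\log\det(K/\lambda).$$

Jensen's inequality gives $\mathbb E\log\|y\|^2\le\log(m\|\theta\|^2)$. The determinant of $X_\circ X_\circ^\top$ is a product of $m$ chi-squared variables, each with expected logarithm at least $-2$. Hence $\mathbb E\log\det(K/\lambda)\ge-2m$, and the second bound follows.

For $\Sigma=I$, we have $y^\top K^{-1}y\le\|\theta\|^2$, $\mathbb E\log\|y\|^2\ge\log\|\theta\|^2-2$ and $\mathbb E\log\det K\le m\log d$. Thus $\bar\ell_\theta(I)\le2m+m\log d\le3d^2$. ∎

### C.3 Proof of Lemma 6

We have $\Sigma^+\succeq(1+2\eta)\gamma\lambda I$ and $\Sigma^+\preceq(1+\eta)\widetilde\Sigma+2\eta\gamma\lambda I$. The latter gives $\lambda_m(\Sigma^+)\le(1+2\eta)\lambda$, so $\Sigma^+\in\mathcal S$. We bound the effects of the two added terms in turn.

1. *The rank-one term.* Let $a=v^\top Hv$ and $b=(v^\top h)^2$, so that $b\le a\le1/\gamma$. By the determinant lemma and the Sherman–Morrison formula, this term changes $\ell$ by
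$$\log(1+\eta a)+m\log\Big(1-\frac{\eta b}{1+\eta a}\Big)\le\eta a-m\eta b(1-\eta a)\le-\eta\,v^\top Gv+\frac{m\eta^2}{\gamma^2}.$$

2. *The identity term.* This term can only decrease $y^\top K^{-1}y$. By concavity, it increases $\log\det K$ by at most $2\eta f$, where
$$f=\gamma\lambda\operatorname{tr}(K^{-1}XX^\top)\le m\wedge\frac{\gamma\|X\|_F^2}{\sigma_{\min}(X_\circ)^2}.$$
If $\sigma_{\min}(X_\circ)\le u$, then some row of $X_\circ$ is within distance $\sqrt m\,u$ of the span of the others. This has probability at most $m^{3/2}u$. Taking $u=\gamma^{1/3}$ gives
$$\mathbb Ef\le m^{5/2}u+\gamma md/u^2\le2d^3\gamma^{1/3}=0.05\nu.$$

Together, these bounds show that $\bar\ell_\theta$ increases by at most

$$u_\theta=-\eta\,v^\top\bar G_\theta v+m\eta^2/\gamma^2+0.1\eta\nu,$$

and $|u_\theta|\le3m\eta/\gamma$. The function $\psi$ is nondecreasing, and its derivative $\omega$ is $1$-Lipschitz with values in $[0,1]$. Therefore

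$$F(\Sigma^+)-F(\Sigma)\le\mathbb E_\mu\big[\omega(\bar\ell_\theta)u_\theta+u_\theta^2/2\big]\le-\eta\,v^\top Mv+0.1\eta\nu+\frac{6m^2\eta^2}{\gamma^2}.$$

The last term equals $0.1\eta\nu$. ∎

### C.4 Proof of Lemma 7

Since $\omega$ is $1/\Lambda$-Lipschitz, Lemma 5 bounds the bias:

$$\|\mathbb E\widehat M-M\|\le\frac m\gamma\cdot\frac{Cm^3}{\Lambda}\le0.05\nu.$$

For the deviation, write each entry as an integral of indicators:

$$\omega(\ell)G_{ij}=\int_0^1\!\!\int_0^{m/\gamma}\mathbf 1\{\ell>\Lambda u-L\}\big(\mathbf 1\{G_{ij}>s\}-\mathbf 1\{G_{ij}<-s\}\big)\,ds\,du.$$

It suffices to control the events $\{e^\ell>a,\ \pm G_{ij}>s\}$. Treat $a$, $s$ and the entries of $\Sigma$ and $\widetilde\Sigma^{1/2}$ as free parameters. After positive denominators are cleared, each event is given by two polynomial inequalities of degree $O(m^2)$. By Fact 4, for each $(i,j)$ and each sign, the VC dimension is $O(d^2\log d)$. These classes do not depend on $\zeta$.

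Apply the first part of Fact 3, with a union bound over entries and signs. With probability at least $1-e^{-d}$,

$$\sup_{\Sigma\in\mathcal S,\ \zeta}\|\widehat M-\mathbb E\widehat M\|\lesssim\frac{dm}{\gamma}\sqrt{\frac{d^2\log d}{T}}.$$

This is at most $0.05\nu$ when $T\ge(d/\varepsilon)^C$. ∎

## D Proof of the Lower Bounds

### D.1 Proof of Proposition 1

The first bound is trivial for $\sigma=0$, so let $\sigma>0$. Consider one Gaussian regression problem in dimension $p$, with $n$ samples and prior $\mathcal N(0,\sigma^2I/n)$. The posterior covariance is $\sigma^2(nI+X^\top X)^{-1}$.

With probability at least $1/2$, we have $\operatorname{tr}(X^\top X)\le2np$. In that case the posterior variance is at least $\sigma^2/(5n)$ in $\lceil p/2\rceil$ orthogonal eigendirections. By Anderson's inequality, the squared error of any estimate then stochastically dominates $\sigma^2/(5n)$ times a chi-squared variable with $\lceil p/2\rceil$ degrees of freedom. The truncated Bayes risk is thus at least $c\sigma^2(1\wedge p/n)$.

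We apply this bound twice.

1. Draw the tasks independently in a known $r$-dimensional subspace, so that $(p,n)=(r,m)$.
2. Form $r$ groups of $\lfloor T/r\rfloor$ tasks, give each group its own common vector, and set the leftover tasks to zero. Then $(p,n)=(d,m\lfloor T/r\rfloor)$, and the groups cover at least half of the tasks.

Both priors are supported on matrices of rank at most $r$. The larger of the two risks gives the first bound.

For the second bound, let $n_0=\lfloor(d-1)/m\rfloor$. Place $T\wedge rn_0$ tasks into $r$ groups of size at most $n_0$, give each group a common vector from $\mathcal N(0,a^2I)$, and set the other tasks to zero. Each group has fewer than $d$ samples, so its posterior has variance $a^2$ in some direction. Any estimate is then within $\tau$ of the truth with probability at most $\tau/a$. Let $a\to\infty$. ∎

### D.2 Proof of Theorem 5

It suffices to treat $m=r$. For a unit vector $u\in\mathbb R^{d-r+1}$, let $\mu_u$ be the law of

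$$\theta=(aw,\ s\,e^{Y}u),$$

where $w\sim\mathcal N(0,I_{r-1})$, $s$ is a uniform sign and $Y$ is uniform on $[0,b]$, all independent. This law is supported on an $r$-dimensional subspace.

Split $X=[X',X'']$ accordingly, and let $n$ be a unit normal to $\operatorname{range}(X')$ in $\mathbb R^r$. Given $X$, the response $y$ is equivalent to the pair

$$X'^\dagger y=aw+s\,e^YX'^\dagger X''u,\qquad\langle n,y\rangle=s\,e^Y\langle n,X''u\rangle.$$

We compare this with the reference pair $(aw,\ s\,e^Y)$, which does not involve $u$. Removing the shift from the first component costs at most $1\wedge(e^b\|X'^\dagger X''u\|/a)$ in total variation. Removing the factor from the second component amounts to translating $Y$, and costs at most $\big|\log|\langle n,X''u\rangle|\big|/b$.

The vector $X''u$ is standard Gaussian and independent of $X'$, so the expected costs do not depend on $u$. They can be made arbitrarily small by choosing first $b$ and then $a$ large. We choose them so that, for every $u$, the law of all $T$ data sets is within $0.01$ of the reference law in total variation.

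Now draw $u$ uniformly from the sphere, and draw a new task $\theta\sim\mu_u$. The marginal law of $\theta$ has a density on $\mathbb R^d$, so $\theta/\|\theta\|$ has a density on the sphere. By absolute continuity, there is $\zeta>0$ such that

$$\mathbb P\big(|\langle v,\theta\rangle|\le\zeta\|\theta\|\big)\le0.01\quad\text{for every unit vector }v.$$

Under the reference law, $\hat U$ is independent of $\theta$ and lies in a hyperplane. The event $\operatorname{dist}(\theta,\hat U)\le\zeta\|\theta\|$ therefore has probability at most $0.01$ under the reference law, and at most $0.02$ under the true law. Since this holds on average over $u$, it holds for some $u$. ∎
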